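# A short proof of Mosco convergence for stochastic optimization problems with approximated random variables and measurability constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Chancelier's theorem on the Mosco convergence in $L^p(\mathbb R^m)$, $1\le p<\infty$, of

$$F_n(\mathbf u)=\mathbb E\,[j(\boldsymbol\xi_n,\mathbf u)]+\delta_{\{\mathcal B_n\text{-measurable}\}}(\mathbf u),$$

where $\mathcal B_n$ Kudo converges and $\boldsymbol\xi_n$ converges in probability or in $L^1$. As in the original, $j$ is lower semicontinuous, convex in $u$ and suitably bounded below, its conditional expectations satisfy an epigraphical upper limit inequality, and some dominated sequence of controls has dominated costs. These controls must be $\mathcal B_n$-measurable: the original proof uses this tacitly, and we show that it cannot be omitted. The proof consists of three applications of Vitali's convergence theorem.

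## 1 Introduction

A decision taken under uncertainty may depend only on what has been observed. If the noise is a random variable $\boldsymbol\xi_\infty$ and the observations generate a σ-field $\mathcal B_\infty$, one minimizes $\mathbb E[j(\boldsymbol\xi_\infty,\mathbf u)]$ over the $\mathcal B_\infty$-measurable controls $\mathbf u$. A numerical method replaces both data by approximations $\boldsymbol\xi_n$ and $\mathcal B_n$. With $f_n(t,u)=j(\xi_n(t),u)$, it minimizes over $L^p$ the function

$$F_n(\mathbf u)\stackrel{\rm def}{=}\begin{cases}\int f_n(t,u(t))\,\mu(dt)&\text{if }\mathbf u\text{ is }\mathcal B_n\text{-measurable},\\ +\infty&\text{otherwise.}\end{cases}\tag{1}$$

Chancelier [4, Theorem 5] gave conditions for $F_n$ to Mosco converge to $F_\infty$. His proof is the only one of that statement known to us. Its upper limit inequality rests on Couvreux's convergence theorem [5] and a Jensen inequality for integrands. Its lower limit inequality rests on a theorem of Piccinini [16], together with either Ioffe's semicontinuity theorem [13] or Couvreux's theorem combined with two duality theorems.

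We use none of these results in our proof. For the upper limit, one pointwise minimization produces a recovery sequence which is already $\mathcal B_n$-measurable. For the lower limit, we compare all the $f_n$ with a fixed convex Lipschitz minorant of $f_\infty$. This single argument replaces both routes of [4].

One hypothesis needs care. Condition (iv) of [4, Proposition 9] asks for dominated controls with dominated costs. The proof there treats them as $\mathcal B_n$-measurable, although the statement does not say so, and without this requirement the convergence can fail (Example 1). We work with a weaker, uniform integrability form of the requirement. Given the other assumptions, that form is also necessary unless $F_\infty\equiv+\infty$, so no valid case of the theorem is lost.

The same double approximation is studied in [3] and [2]. Without measurability constraints, the Mosco convergence of integral functionals goes back to [14]. Our lower limit inequality is not a new statement: a more general one is proved by duality in [9], and an elementary proof for continuous integrands on Euclidean domains appears in [18]. The devices we combine are also classical. Lipschitz regularization is applied to the epi-convergence of expectations in [11, 8]. Reduction to a fixed convex integrand through convergence in measure is in the spirit of [7]. Measurable choices of nearest points are standard in multivalued Fatou lemmas, for which see [12, 10].

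Sections 2 and 3 fix the notation and state the standard facts we need. Section 4 lists the assumptions and shows that the constraint passes to weak limits. The two inequalities are proved in Subsections 4.1 and 4.2. Subsection 4.3 contains the main theorem, the comparison with [4] and the example.

## 2 Definitions and notations

Throughout, $(T,\mathcal F,\mu)$ is a complete probability space, $U=\mathbb R^m$ with Euclidean norm $|\cdot|$, $1\le p<\infty$ and $1/p+1/q=1$. Random variables are written in bold and their values in ordinary type. For $n\in\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, $\mathcal B_n$ is a sub σ-field of $\mathcal F$, which we may suppose to contain the null sets. We write $\mathbb E_n=\mathbb E[\,\cdot\,|\,\mathcal B_n]$.

A function $f:T\times U\to(-\infty,+\infty]$ is a *$\mathcal B$-normal integrand* if $t\mapsto\operatorname{epi}f(t,\cdot)$ is closed-valued and $\mathcal B$-measurable. We write $f(\mathbf u)$ for the random variable $t\mapsto f(t,u(t))$. We put $I(f)(\mathbf u)=\mathbb E[f(\mathbf u)]$, with value $+\infty$ if $f(\mathbf u)^+$ is not integrable.

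**Measurable minimization** [17, 14.29, 14.37, 14.44]. Finite functions that are measurable in $t$ and continuous in $u$ are normal integrands. Normality is preserved by adding such a function and by taking finite maxima. If $\psi$ is $\mathcal B$-normal, then $t\mapsto\inf\psi(t,\cdot)$ is $\mathcal B$-measurable. If this infimum is a.s. finite and attained, a minimizer can be chosen $\mathcal B$-measurably.

**Conditional expectation of an integrand** [19, Proposition 12]. Let $f_n$ be $\mathcal F$-normal, and suppose that $\inf_{|u|\le R}f_n(\cdot,u)$ has an integrable minorant for each $R$. There is an essentially unique $\mathcal B_n$-normal integrand $g_n$, the conditional expectation of $f_n$, such that

$$g_n(\mathbf u)=\mathbb E_n[f_n(\mathbf u)]\tag{2}$$

for every bounded $\mathcal B_n$-measurable $\mathbf u$. By restriction to the sets $\{|\mathbf u|\le R\}$, (2) extends to every $\mathcal B_n$-measurable $\mathbf u$ with $f_n(\mathbf u)^-$ integrable. The integrands $g_n$ are needed to state the hypotheses of [4].

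**Uniform integrability** [6]. By Vitali's theorem, a sequence of integrable random variables converges in $L^1$ if and only if it converges in probability and is uniformly integrable (u.i.). Moreover,

$$\text{if }\mathbf u_n\text{ converges weakly in }L^p(U)\text{ and }\mathbf h\in L^q,\text{ then }(\mathbf h|\mathbf u_n|)\text{ is u.i.}\tag{3}$$

For $p>1$ this follows from $\mathbb E[1_A|\mathbf h||\mathbf u_n|]\le\|1_A\mathbf h\|_q\|\mathbf u_n\|_p$. For $p=1$ it follows from the Dunford–Pettis theorem, by which weakly convergent sequences in $L^1$ are u.i.

## 3 Epiconvergence

For functions $\gamma_n$ on $U$, the epigraphical lower and upper limits are

$$\mathrm{li}_e\gamma_n(v)=\min_{v_n\to v}\liminf_n\gamma_n(v_n),\qquad \mathrm{ls}_e\gamma_n(v)=\min_{v_n\to v}\limsup_n\gamma_n(v_n).$$

Both minima are attained [1, Theorem 1.13]. Passing to a subsequence can only increase $\mathrm{li}_e\gamma_n$.

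We use the usual sequential definition of Mosco convergence, which is the criterion used in [4]. The sequence $F_n$ *Mosco converges* to $F_\infty$ if, for each $\mathbf u\in L^p(U)$:

- **(M1)** some sequence $\mathbf u_n$ converging strongly to $\mathbf u$ satisfies $\limsup F_n(\mathbf u_n)\le F_\infty(\mathbf u)$;
- **(M2)** every sequence $\mathbf u_n$ converging weakly to $\mathbf u$ satisfies $\liminf F_n(\mathbf u_n)\ge F_\infty(\mathbf u)$.

The sequence $\mathcal B_n$ *Kudo converges* to $\mathcal B_\infty$ if $\mathbb E_n\mathbf x\to\mathbb E_\infty\mathbf x$ in $L^s$ whenever $\mathbf x\in L^s$ and $1\le s<\infty$. This is equivalent to the definition by upper and lower limits of σ-fields; see [15] and [16, Theorem 2.2].

## 4 Propositions

From now on $\mathcal B_n$ Kudo converges to $\mathcal B_\infty$, the $f_n$ ($n\in\overline{\mathbb N}$) are $\mathcal F$-normal integrands, and $F_n$ is given by (1). We consider the following assumptions.

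- **(A1)** There are a nonnegative $\mathbf h\in L^q$ and a nonnegative u.i. family $(\mathbf b_n)_{n\in\overline{\mathbb N}}$ such that, for almost every $t$, we have $f_n(t,v)\ge-h(t)|v|-b_n(t)$ for all $v$ and $n$.
- **(A2)** The integrand $f_\infty$ is convex in $u$, and $I(f_\infty)(\mathbf a)<+\infty$ for some $\mathbf a\in L^p(U)$.
- **(A3)** Every subsequence has a further subsequence along which $f_\infty(t,\cdot)\le\mathrm{li}_ef_n(t,\cdot)$ for almost every $t$.
- **(A4)** For almost every $t$, $\mathrm{ls}_eg_n(t,\cdot)\le g_\infty(t,\cdot)$.
- **(A5)** For all large $n\in\mathbb N$ there are $\mathcal B_n$-measurable controls $\mathbf a_n$ such that the sequence $|\mathbf a_n|^p+g_n(\mathbf a_n)^+$ is u.i.

Under (A1), $f_n(\mathbf u)^-$ is integrable for every $\mathbf u\in L^p(U)$. Also, the $g_n$ exist and (2) holds for every $\mathcal B_n$-measurable $\mathbf u\in L^p(U)$.

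**Proposition 1** *If $\mathbf u_n\to\mathbf u$ weakly in $L^p(U)$ and $\mathbf u_n$ is $\mathcal B_n$-measurable for infinitely many $n$, then $\mathbf u$ is $\mathcal B_\infty$-measurable.*

*Proof:* Let $\mathbf z\in L^\infty(U)$. For these $n$,

$$\mathbb E\langle\mathbf u_n,\mathbf z-\mathbb E_\infty\mathbf z\rangle=\mathbb E\langle\mathbf u_n,\mathbb E_n\mathbf z-\mathbb E_\infty\mathbf z\rangle .$$

The random variables on the right are bounded in absolute value by $2\|\mathbf z\|_\infty|\mathbf u_n|$, so they are u.i. by (3). They tend to $0$ in probability, because $(\mathbf u_n)$ is bounded in $L^1$ and $\mathbb E_n\mathbf z\to\mathbb E_\infty\mathbf z$ in probability. Vitali's theorem gives

$$0=\mathbb E\langle\mathbf u,\mathbf z-\mathbb E_\infty\mathbf z\rangle=\mathbb E\langle\mathbf u-\mathbb E_\infty\mathbf u,\mathbf z\rangle .$$

As $\mathbf z$ is arbitrary, $\mathbf u=\mathbb E_\infty\mathbf u$. □

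### 4.1 The strong upper limit inequality

**Proposition 2** *Assumptions (A1), (A4) and (A5) imply (M1).*

*Proof:* We may suppose that $F_\infty(\mathbf u)<+\infty$. Then $\mathbf u$ and $\mathbf r\stackrel{\rm def}{=}g_\infty(\mathbf u)$ are $\mathcal B_\infty$-measurable, and by (2), $\mathbf r$ is integrable with mean $F_\infty(\mathbf u)$. Hence $\mathbb E_n\mathbf u\to\mathbf u$ in $L^p$ and $\mathbb E_n\mathbf r\to\mathbf r$ in $L^1$. For large $n$ put

$$\psi_n(t,v)\stackrel{\rm def}{=}\big|v-(\mathbb E_n\mathbf u)(t)\big|^p+\big(g_n(t,v)-(\mathbb E_n\mathbf r)(t)\big)^+ .$$

This $\mathcal B_n$-normal integrand is coercive in $v$ and a.s. finite at $a_n(t)$. It therefore has a $\mathcal B_n$-measurable minimizer $\mathbf u_n$. Let $\mathbf d_n=\psi_n(\mathbf u_n)$ be the minimal value.

The sequence $(\mathbf d_n)$ is u.i. by (A5), since

$$0\le\mathbf d_n\le\psi_n(\mathbf a_n)\le2^{p-1}\big(|\mathbf a_n|^p+|\mathbb E_n\mathbf u|^p\big)+g_n(\mathbf a_n)^++|\mathbb E_n\mathbf r| .$$

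It also tends to $0$ in probability. Indeed, any subsequence has a further one along which $\mathbb E_n\mathbf u\to\mathbf u$ and $\mathbb E_n\mathbf r\to\mathbf r$ a.s. For almost every fixed $t$, (A4) provides points $v_n\to u(t)$ with $\limsup g_n(t,v_n)\le r(t)$. Along that further subsequence, $d_n(t)\le\psi_n(t,v_n)\to0$.

By Vitali's theorem, $\mathbb E[\mathbf d_n]\to0$. The definition of $\psi_n$ and (2) now give

$$\|\mathbf u_n-\mathbb E_n\mathbf u\|_p^p\le\mathbb E[\mathbf d_n],\qquad F_n(\mathbf u_n)=\mathbb E[g_n(\mathbf u_n)]\le F_\infty(\mathbf u)+\mathbb E[\mathbf d_n],$$

which proves (M1). □

### 4.2 The weak lower limit inequality

**Proposition 3** *Assume (A1), (A2) and (A3). If $\mathbf u_n\to\mathbf u$ weakly in $L^p(U)$, then $I(f_\infty)(\mathbf u)\le\liminf I(f_n)(\mathbf u_n)$.*

*Proof:* Pass to a subsequence along which the lower limit is a limit and the inequality of (A3) holds. For integers $\lambda\ge1$ define the Lipschitz regularization

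$$\varphi_\lambda(t,v)\stackrel{\rm def}{=}\inf_{w\in U}\big\{f_\infty(t,w)+(\lambda+h(t))|v-w|\big\}.$$

It is measurable in $t$. By (A1) and the choice $w=a(t)$,

$$-h(t)|v|-b_\infty(t)\le\varphi_\lambda(t,v)\le f_\infty(t,a(t))+(\lambda+h(t))|v-a(t)| .\tag{4}$$

For almost every $t$, the function $\varphi_\lambda(t,\cdot)$ is thus finite, convex and $(\lambda+h(t))$-Lipschitz. By Hölder's inequality, $I(\varphi_\lambda)$ is finite and continuous on $L^p(U)$. Being convex, it is weakly lower semicontinuous.

Moreover, $\varphi_\lambda\uparrow f_\infty$. Clearly $\varphi_\lambda\le\varphi_{\lambda+1}\le f_\infty$. If $S=\sup_\lambda\varphi_\lambda(t,v)$ is finite, take $w_\lambda$ attaining the infimum within $1/\lambda$. Then (A1) gives $\lambda|v-w_\lambda|\le S+1+h(t)|v|+b_\infty(t)$. So $w_\lambda\to v$, and $f_\infty(t,v)\le\liminf f_\infty(t,w_\lambda)\le S$.

Fix $\lambda$ and put $\mathbf e_n=\big(\varphi_\lambda(\mathbf u_n)-f_n(\mathbf u_n)\big)^+$. By (4) and (A1),

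$$0\le\mathbf e_n\le|f_\infty(\mathbf a)|+(\lambda+\mathbf h)|\mathbf a|+(\lambda+2\mathbf h)|\mathbf u_n|+\mathbf b_n ,$$

so $(\mathbf e_n)$ is u.i. by (3).

For almost every $t$, along any subsequence such that $u_n(t)$ has a limit $v\in U$, we have

$$\liminf f_n(t,u_n(t))\ge f_\infty(t,v)\ge\varphi_\lambda(t,v)=\lim\varphi_\lambda(t,u_n(t)),$$

and hence $e_n(t)\to0$. Since closed balls of $U$ are compact, it follows that $\mathbf e_n1_{\{|\mathbf u_n|\le R\}}\to0$ a.s. for each $R$. As $\mu(|\mathbf u_n|>R)\le\sup_i\|\mathbf u_i\|_1/R$, we obtain $\mathbf e_n\to0$ in probability.

By Vitali's theorem, $\mathbb E[\mathbf e_n]\to0$. Therefore

$$\liminf_n I(f_n)(\mathbf u_n)\ge\liminf_n I(\varphi_\lambda)(\mathbf u_n)\ge I(\varphi_\lambda)(\mathbf u).$$

Let $\lambda\to\infty$ and use monotone convergence. □

### 4.3 Mosco convergence

**Theorem 1** *Let $\mathcal B_n$ Kudo converge to $\mathcal B_\infty$, and assume (A1)–(A4). If (A5) holds, or if $F_\infty\equiv+\infty$, then $F_n$ Mosco converges to $F_\infty$ in $L^p(U)$.*

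*Proof:* Property (M1) follows from Proposition 2, or is trivial if $F_\infty\equiv+\infty$. For (M2) we may suppose that $\liminf F_n(\mathbf u_n)<+\infty$. Then $\mathbf u$ is $\mathcal B_\infty$-measurable by Proposition 1, and Proposition 3 gives

$$F_\infty(\mathbf u)=I(f_\infty)(\mathbf u)\le\liminf I(f_n)(\mathbf u_n)\le\liminf F_n(\mathbf u_n).\qquad\square$$

In the next statement, $f_n^\star(t,y)=\sup_v\{\langle y,v\rangle-f_n(t,v)\}$.

**Corollary 1 (Chancelier's theorem)** *Let $\mathcal B_n$ Kudo converge to $\mathcal B_\infty$. Let $j:\mathbb R^l\times U\to(-\infty,+\infty]$ be lower semicontinuous and convex in its second variable. Let $f_n(t,u)=j(\xi_n(t),u)$ for random variables $\boldsymbol\xi_n$, $n\in\overline{\mathbb N}$. Suppose that one of the following holds:*

- *(a) $j\ge0$, and $\boldsymbol\xi_n\to\boldsymbol\xi_\infty$ in probability;*
- *(b) $j(\xi,u)\ge-c(1+|\xi|+|u|)$ for some $c\ge0$, and $\boldsymbol\xi_n\to\boldsymbol\xi_\infty$ in $L^1$;*
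- *(c) $f_\infty(t,\cdot)\le\mathrm{li}_ef_n(t,\cdot)$ a.s., and there are $\mathbf h,\mathbf h_0\in L^q$ and random vectors $\mathbf y_n$ with $|\mathbf y_n|\le\mathbf h$ and $f_n^\star(\mathbf y_n)\le\mathbf h_0$ for $n\in\overline{\mathbb N}$.*

*Suppose also that (A4) holds, and that there are $\mathbf k,\mathbf k_0\in L^p$ and $\mathcal B_n$-measurable controls $\mathbf a_n$ with*

$$|\mathbf a_n|\le\mathbf k,\qquad j(\boldsymbol\xi_n,\mathbf a_n)\le\mathbf k_0\qquad(n\in\overline{\mathbb N}).\tag{5}$$

*Then $F_n$ Mosco converges to $F_\infty$ in $L^p(U)$.*

*Proof:* The $f_n$ are normal, being obtained by measurable substitution in a lower semicontinuous function [17, 14.45].

Assumption (A1) is trivial in case (a). In case (b) take $\mathbf h=c$ and $\mathbf b_n=c(1+|\boldsymbol\xi_n|)$. In case (c) the definition of $f_n^\star$ gives it with $\mathbf b_n=|\mathbf h_0|$.

Assumption (A2) holds with $\mathbf a=\mathbf a_\infty$. Assumption (A3) is part of (c). In the other two cases, extract a subsequence along which $\boldsymbol\xi_n\to\boldsymbol\xi_\infty$ a.s. and use the lower semicontinuity of $j$.

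Finally, $|\mathbf a_n|^p\le\mathbf k^p$, and (2) gives $g_n(\mathbf a_n)^+\le\mathbb E_n|\mathbf k_0|$. The last sequence converges in $L^1$, so (A5) holds and Theorem 1 applies. □

This completes the proof. The rest of the section compares the statement with [4].

*Remark 1* Theorem 5 of [4] concerns $U=\mathbb R^m$. Its printed statement names Propositions 8 and 9 twice, while the sentence introducing it combines Propositions 8, 9 and 10. Corollary 1 covers that combination and the two alternatives to Proposition 10 offered in [4].

| In [4] | Here |
|---|---|
| Proposition 9 (i) | (A4) |
| Proposition 9 (iv) | (5) |
| Proposition 10 | case (a) |
| Remark 4 | case (b) |
| Theorem 3 | case (c) |

We read the misprinted condition (a′) of [4, Theorem 3] as $f_\infty\le\mathrm{li}_ef_n$, the form used in its proof. The bound in (c) for $n=\infty$ follows from [4, Proposition 9 (iii)], with $\mathbf y_\infty=0$. We make no other use of (iii). We need neither condition (v) of that proposition nor the nonatomicity of $\mu$.

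*Remark 2* One could also count the two functional inequalities displayed in [4, Proposition 8] among the hypotheses of Theorem 5. Little then remains to be proved, and the controls in (5) play no role.

The second inequality is the conclusion of our Proposition 3, so (M2) follows from Proposition 1. When $F_\infty(\mathbf u)<+\infty$, the first supplies $\mathbf v_n\to\mathbf u$ in $L^p$ with $\limsup I(g_n)(\mathbf v_n)\le F_\infty(\mathbf u)$. As in [4], take $\mathbb E_n\mathbf v_n$, which tends to $\mathbf u$ in $L^p$. Under the hypotheses of [4], $g_n$ is convex and has an integrable minorant [19, Propositions 12 and 15]. The ordinary Jensen inequality, applied to the conditional law of $\mathbf v_n$ given $\mathcal B_n$, yields $g_n(\mathbb E_n\mathbf v_n)\le\mathbb E_n[g_n(\mathbf v_n)]$. Taking expectations and using (2) gives (M1).

The verification of (A1)–(A3) in Corollary 1 did not use the $\mathcal B_n$-measurability of $\mathbf a_n$. The next proposition therefore shows that, if this requirement is dropped, Theorem 1 still applies in every case where the conclusion is true.

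**Proposition 4** *Assume (A1) and (A3). If (M1) holds and $F_\infty\not\equiv+\infty$, then (A5) holds.*

*Proof:* We follow the proof of Scheffé's lemma. Take $\mathbf u$ with $F_\infty(\mathbf u)<+\infty$, and let $\mathbf a_n\to\mathbf u$ be given by (M1). For large $n$, $\mathbf a_n$ is $\mathcal B_n$-measurable and $\mathbf x_n=f_n(\mathbf a_n)$ is integrable. Put $\mathbf x=f_\infty(\mathbf u)$.

The sequence $(\mathbf x-\mathbf x_n)^+$ is bounded by $|\mathbf x|+\mathbf h|\mathbf a_n|+\mathbf b_n$, so it is u.i. It tends to $0$ in probability, by (A3) applied to subsequences along which $\mathbf a_n\to\mathbf u$ a.s. Since $\limsup\mathbb E[\mathbf x_n]\le\mathbb E[\mathbf x]$,

$$\|\mathbf x_n-\mathbf x\|_1=2\,\mathbb E[(\mathbf x-\mathbf x_n)^+]+\mathbb E[\mathbf x_n]-\mathbb E[\mathbf x]\to0 .$$

By (2), $\|g_n(\mathbf a_n)-\mathbb E_\infty\mathbf x\|_1\le\|\mathbf x_n-\mathbf x\|_1+\|\mathbb E_n\mathbf x-\mathbb E_\infty\mathbf x\|_1\to0$. Thus $g_n(\mathbf a_n)$ and $|\mathbf a_n|^p$ both converge in $L^1$, and so they are u.i. □

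**Example 1** The controls in (5) cannot be allowed to be arbitrary. Let $T=(-1,1)$ with the uniform law, and let $\mathcal B_n$ be generated by $|t|$ for all $n\in\overline{\mathbb N}$. Take $U=\mathbb R$, $A_n=(-1/n,1/n)$ and

$$j\big((x,y),u\big)=x^2|u-y|,\qquad\xi_n(t)=\big(\sqrt n\,1_{A_n}(t),\operatorname{sign}t\big),\qquad\xi_\infty(t)=(0,\operatorname{sign}t).$$

The function $j$ is continuous, nonnegative and convex in $u$, and $\boldsymbol\xi_n\to\boldsymbol\xi_\infty$ a.s. and in $L^1$. We have $g_\infty=0$ and

$$g_n(t,u)=n\,1_{A_n}(t)\,\frac{|u-1|+|u+1|}{2}\ \ge\ n\,1_{A_n}(t).$$

For $t\ne0$, $g_n(t,\cdot)$ vanishes for large $n$, so (A4) holds. The control $a_n(t)=\operatorname{sign}t$, which is not $\mathcal B_n$-measurable, satisfies (5) with $\mathbf k=1$ and $\mathbf k_0=0$. Conditions (iii) and (v) of [4, Proposition 9] hold with zero bounds. Thus all the printed hypotheses of [4, Propositions 9 and 10] are met. However, $F_n\ge n\mu(A_n)=1$ everywhere, whereas $F_\infty(0)=0$. So (M1) fails.
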